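# The spurious singular values of the real representation in the relaxed gradient based iterative algorithm for coupled conjugate and transpose Sylvester matrix equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The relaxed gradient based iterative algorithm for $p$ coupled conjugate and transpose Sylvester equations in $q$ unknown matrices has been analysed through a real matrix $Q$ with twice as many columns as there are real unknowns. We identify the extra half as a second Sylvester system. It makes the published step-size condition sufficient but not necessary, and we ask how large the gap can be.

For uniquely solvable systems in which no equation contains both $Y_j$ and $Y_j^T$, or both $\overline{Y_j}$ and $Y_j^H$, the published bound is too small by a factor of at most $1+\sqrt{(2p-1)(2q-1)}$, whatever the matrix sizes. This factor is attained for even $p=q$, and its order is optimal for all $p,q$. Without the restriction the factor is unbounded, and in the worst case exactly $2pq$ singular values of $Q$ are unbounded relative to the true operator norm. For one equation $\sum_jA_jY_jB_j=M$ the factor is at most $(1+\sqrt q)/2$. With scalar unknowns, the underlying norm inequality can be an equality if and only if $q=d^2$ and $\mathbb C^d$ contains $d^2$ equiangular lines.

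**KEYWORDS** Coupled Sylvester matrix equations; gradient based iteration; real representation; step size; partial transpose; equiangular lines

## 1. Introduction

Gradient methods for linear matrix equations need only matrix products, but their convergence depends on a step size. In this paper we study the admissible step sizes for

$$\sum_{j=1}^{q}\big(A_{ij}Y_jB_{ij}+C_{ij}\overline{Y_j}D_{ij}+E_{ij}Y_j^TF_{ij}+G_{ij}Y_j^HH_{ij}\big)=M_i,\qquad 1\le i\le p,\tag{1}$$

where $Y_j\in\mathbb C^{r_j\times s_j}$ are unknown and the other complex matrices have conforming sizes.

Ding and Chen [1] developed gradient based iterations for coupled matrix equations. Conjugate terms were treated by Wu et al. [2], transposed terms by Song et al. [3], and both together in [4]. Niu et al. [5] introduced relaxation factors, which Huang and Ma [6] applied to coupled conjugate equations. Long et al. [7] then constructed the relaxed gradient based iterative (RGI) algorithm for (1).

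The analysis in [7] replaces each complex matrix by a real matrix of twice the size and vectorizes. This produces a matrix $Q$ and a diagonal relaxation matrix $M$. Theorem 4.1 of [7] states that, for a uniquely solvable system, convergence from every starting point is equivalent to $0<\mu<2/\|QM^{1/2}\|_2^2$.

However, $Q$ has $4\sum_j r_js_j$ columns, while (1) has only $2\sum_j r_js_j$ real unknowns. *What is the other half of $Q$, and how far can it move the step-size bound?* We have not found this question in the literature. Our answers are as follows.

- The other half is a companion system with conjugated right coefficients (Theorem 3.1). For $p\ge q$ and $n\times n$ complex Gaussian coefficients, the condition of [7] fails to be necessary with probability exactly $1/2$ (Theorem 3.2). The parameter given as optimal in [7] can even prevent convergence (Example 5.1).
- Under the restriction stated in the abstract, the worst loss has order $\sqrt{pq}$, and it equals $2p$ for even $p=q$ (Theorem 4.2). The term-by-term estimate in [7, Corollary 4.1] gives only order $pq$.
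- For unrestricted systems the loss is unbounded, but at most $2pq$ singular values are responsible, and this number cannot be lowered (Theorem 4.3).
- For one equation with scalar unknowns and no conjugates or transposes, the extremal case is characterized by maximal sets of equiangular lines (Theorem 4.4).

The main tool is a norm inequality for block matrices of Kronecker products (Theorem 4.1). For $p=1$ it bounds the partial transpose of a sum of $q$ positive semidefinite Kronecker products independently of the dimension, whereas the general bound of Tomiyama [8] grows with the dimension.

Section 2 collects definitions and lemmas. Section 3 identifies the companion system inside $Q$, and Section 4 bounds its effect. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We use the following notation.

- $\mathrm i$ is the imaginary unit.
- Spaces of matrices, and of tuples of matrices, are real Euclidean spaces with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$. A star denotes the adjoint for this inner product.
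- $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the operator norm.
- $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, continued by zeros.
- $\mathcal L=[\mathcal L_{ij}]$ is the real-linear operator on the left of (1). A consistent system is uniquely solvable exactly when $\mathcal L$ is injective.

**Definition 2.1 ([6,7]).** For $A=A_1+\mathrm iA_2$ with $A_1,A_2$ real, put

$$A^\nabla=\begin{pmatrix}A_1&-A_2\\A_2&A_1\end{pmatrix}.$$

With $S=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and $K=\begin{pmatrix}I&0\\0&-I\end{pmatrix}$ of conforming sizes,

$$(AB)^\nabla=A^\nabla B^\nabla,\quad (A^H)^\nabla=(A^\nabla)^T,\quad SA^\nabla S=KA^\nabla K=\overline A^{\,\nabla},\quad SK=-KS.\tag{2}$$

**Definition 2.2.** A *term* is an expression $T(Y)=Af(Y)B$, where $f(Y)$ is $Y$, $\overline Y$, $Y^T$ or $Y^H$. Its *companion* $T^\sharp$ is given by the table.

| $T(Y)$ | $AYB$ | $C\overline YD$ | $EY^TF$ | $GY^HH$ |
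|---|---|---|---|---|
| $T^\sharp(Z)$ | $AZ\overline B$ | $-C\overline Z\,\overline D$ | $-EZ^H\overline F$ | $GZ^T\overline H$ |

Thus $T^\sharp(Z)=\pm Af^\sharp(Z)\overline B$, where $f\mapsto f^\sharp$ exchanges the transpose and the conjugate transpose. Replacing every term of $\mathcal L$ by its companion gives $\mathcal L^\sharp$.

**Definition 2.3.** The system (1) is *simple* if each block $\mathcal L_{ij}$ has at most one nonzero term. It is *separated* if each block has at most one nonzero linear term ($Y_j$ or $Y_j^T$) and at most one nonzero antilinear term ($\overline{Y_j}$ or $Y_j^H$).

Every system without transposes is separated.

**Lemma 2.1.** *The adjoint of a term is $T^*(W)=f(A^HWB^H)$. If the adjoints of the four terms are written as*

$$A^HWB^H,\qquad C^T\overline WD^T,\qquad \overline FW^T\overline E,\qquad HW^HG,$$

*then $(T^*)^\sharp=(T^\sharp)^*$.*

**Proof.** Each $f$ is an isometry whose inverse is the same operation, which gives the first formula. In the four cases, both $(T^*)^\sharp(W)$ and $(T^\sharp)^*(W)$ equal $A^HWB^T$, $-C^T\overline WD^H$, $-\overline FW^HE$ and $HW^T\overline G$, respectively. ■

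**Lemma 2.2.** *For any coefficients in (1), there are injective operators $\mathcal L_\varepsilon$ of the form (1), with the same $p$ and $q$, such that $\sigma_k(\mathcal L_\varepsilon)\to\sigma_k(\mathcal L)$ and $\sigma_k(\mathcal L_\varepsilon^\sharp)\to\sigma_k(\mathcal L^\sharp)$ for every $k$ as $\varepsilon\to0$. They are simple, or separated, if $\mathcal L$ is.*

**Proof.** For each $j$ choose a term $Af(Y_j)B$, nonzero if possible. Append the rows $\varepsilon I$ to $A$ and the columns $\varepsilon I$ to $B$, and extend the other coefficients of that equation by zeros. The new diagonal block of the equation is $\varepsilon^2f(Y_j)$, so the resulting operator is injective. At $\varepsilon=0$ only zero outputs have been added. ■

The next lemma turns a test matrix for the companion into a random test matrix for the original system. Its double use of the Cauchy–Schwarz inequality is in the spirit of Haagerup's inequality for $\sum_k a_k\otimes\overline{b_k}$ [9].

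**Lemma 2.3.** *Let $T_1,\dots,T_q$ be terms with a common target space, and let $Z_k$ be a matrix of norm one in the domain of $T_k$. Put $X_k=Z_k\Gamma_k\overline{Z_k}$, where $\Gamma_k$ has independent standard complex Gaussian entries, and put $e_{jk}=\mathbb E\|T_j^*T_kX_k\|^2$. Then*

$$\mathbb E\|X_k\|^2=1,\qquad |\langle T_j^\sharp Z_j,T_k^\sharp Z_k\rangle|\le(e_{jk}e_{kj})^{1/4}.$$

**Proof.** The identity $\mathbb E\|U\Gamma V\|^2=\|U\|^2\|V\|^2$ gives the first claim. Write $T_k(Y)=A_kf_k(Y)B_k$ and $U_k=f_k^\sharp(Z_k)$. In each of the four cases, $f_k(X_k)=U_kf_k(\Gamma_k)\overline{U_k}$, and $f_k(\Gamma_k)$ is again standard Gaussian. With $P=A_j^HA_k$ and $R=B_kB_j^H$, Lemma 2.1 gives

$$e_{jk}=\|PU_k\|^2\|U_k\overline R\|^2,\qquad e_{kj}=\|P^HU_j\|^2\|U_jR^T\|^2.$$

On the other hand,

$$\langle T_j^\sharp Z_j,T_k^\sharp Z_k\rangle=\pm\operatorname{Re}\operatorname{tr}(U_j^HPU_k\overline R).$$

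The modulus of this trace is at most $\|P^HU_j\|\,\|U_k\overline R\|$, and also at most $\|U_jR^T\|\,\|PU_k\|$. Multiplying these two bounds proves the second claim. ■

## 3. The RGI algorithm and its companion system

Let $0<\omega_j<1$ be the relaxation factors and put $\tau_j=\frac12\sqrt{\omega_j(1-\omega_j)}$. Once its auxiliary sequences are eliminated, the RGI algorithm of [7] reads

$$Y_j(k+1)=Y_j(k)+\mu\tau_j^2\sum_{i=1}^p\mathcal L_{ij}^*\Big(M_i-\sum_{l=1}^q\mathcal L_{il}Y_l(k)\Big).\tag{3}$$

The block $Q_{ij}$ in [7, (44)–(45)] is the matrix of the following map on all of $\mathbb R^{2r_j\times2s_j}$:

$$X\mapsto A_{ij}^\nabla XB_{ij}^\nabla+C_{ij}^\nabla SXSD_{ij}^\nabla+E_{ij}^\nabla SX^TSF_{ij}^\nabla+G_{ij}^\nabla X^TH_{ij}^\nabla.\tag{4}$$

**Normalization.** From now on we absorb $\tau_j$ into $A_{ij},C_{ij},E_{ij},G_{ij}$ and replace $Y_j$ by $Y_j/\tau_j$. Then $QM^{1/2}$ becomes $Q$, and each step of (3) multiplies the error by $I-\mu\mathcal L^*\mathcal L$. Our results therefore apply to every choice of relaxation factors.

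As for any Richardson iteration, (3) converges from every starting point of a uniquely solvable system exactly when $0<\mu<\mu_*=2/\|\mathcal L\|_2^2$. The bound of [7] is $\mu_Q=2/\|Q\|_2^2$. We call $\mu_*/\mu_Q$ the *loss*.

**Theorem 3.1.** *The matrix $Q$ is orthogonally equivalent to $\mathcal L\oplus\mathcal L^\sharp$. Hence, for a uniquely solvable system,*

$$\frac{\mu_*}{\mu_Q}=\max\Big\{1,\frac{\|\mathcal L^\sharp\|_2^2}{\|\mathcal L\|_2^2}\Big\}.\tag{5}$$

**Proof.** Every real $2r\times2s$ matrix is uniquely of the form $X=Y^\nabla+Z^\nabla K$, and $\|X\|^2=2\|Y\|^2+2\|Z\|^2$. By (2), the map (4) sends $Y^\nabla$ to $(\mathcal L_{ij}Y)^\nabla$. For $X=Z^\nabla K$, the same identities give

$$SXS=-\overline Z^{\,\nabla}K,\qquad X^T=(Z^T)^\nabla K,\qquad SX^TS=-(Z^H)^\nabla K.$$

Since $KB^\nabla=\overline B^{\,\nabla}K$, the map (4) sends $Z^\nabla K$ to $(\mathcal L_{ij}^\sharp Z)^\nabla K$. ■

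**Remark 3.1.** The real representation of an error always has $Z=0$. Thus the spectral radius condition in [7, (60)] is sufficient, but it also constrains a subspace that the iteration never visits. The next theorem shows that this is not an exceptional phenomenon.

**Theorem 3.2.** *Let $p\ge q$ and fix the relaxation factors. Before normalization, let all coefficients in (1) be $n\times n$ with independent standard complex Gaussian entries. Then $\mathcal L$ is almost surely injective, and $\mu_Q<\mu_*$ with probability $1/2$.*

**Proof.** In every block make the substitution

$$(A,B,C,D,E,F,G,H)\mapsto(A,\overline B,-C,\overline D,\mathrm iG,-\mathrm i\overline H,-\mathrm iE,-\mathrm i\overline F).$$

It preserves the distribution and, by Definition 2.2, exchanges $\mathcal L$ and $\mathcal L^\sharp$. By (5), it remains to show that almost surely $\mathcal L$ is injective and the two norms differ.

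Multiply $\det(\mathcal L^*\mathcal L)$ by the resultant of the characteristic polynomials of $\mathcal L^*\mathcal L$ and $\mathcal L^{\sharp*}\mathcal L^\sharp$. The product is a polynomial in the real and imaginary parts of the coefficients. Take $A_{jj}=B_{jj}=F_{jj}=I$ and $E_{jj}=\mathrm iI$ for $j\le q$, with all other coefficients zero. The map $Y\mapsto Y+\mathrm iY^T$ has all singular values equal to $\sqrt2$. Its companion $Z\mapsto Z-\mathrm iZ^H$ has singular values $0$ and $2$, because $Z\mapsto-\mathrm iZ^H$ is an antilinear isometric involution. So the polynomial is not identically zero, and its zero set has probability zero. ■

## 4. Analysis of the convergence bound

Put

$$\gamma(p,q)=\begin{cases}\frac12\big(1+\sqrt{pq}\big),&\min\{p,q\}=1,\\[2pt] 1+\sqrt{(p-1)(q-1)},&\min\{p,q\}\ge2.\end{cases}$$

In both cases $1\le\gamma(p,q)\le\sqrt{pq}$.

**Theorem 4.1.** *Every simple system, with matrices of any sizes, satisfies*

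$$\|\mathcal L^\sharp\|_2^2\le\gamma(p,q)\|\mathcal L\|_2^2.\tag{6}$$

**Proof.** By Lemma 2.1 we may assume $p\le q$. If $\mathcal L=0$, every term vanishes and so does $\mathcal L^\sharp$. We may therefore assume $\|\mathcal L\|_2=1$.

Write a tuple of norm one as $Z=(x_1Z_1,\dots,x_qZ_q)$, where $\|Z_k\|=1$ and $x$ is a nonnegative unit vector. Let $X_k$ be as in Lemma 2.3. These matrices do not depend on the equation $i$. Put

$$c_{ik}=\mathbb E\|\mathcal L_{ik}X_k\|^2,\qquad c_i=\sum_kc_{ik}.$$

Each block column of $\mathcal L$ is a contraction, so $\sum_ic_{ik}\le1$. Hence $\sum_ic_i\le q$.

Fix $i$, and apply Lemma 2.3 to $T_k=\mathcal L_{ik}$. Let $h_i$ be the symmetric matrix with entries $(e_{jk}e_{kj})^{1/4}$. The adjoint of the $i$th block row is a contraction, so $\sum_je_{jk}\le c_{ik}$. The Cauchy–Schwarz inequality also gives $c_{ik}=\mathbb E\langle X_k,T_k^*T_kX_k\rangle\le e_{kk}^{1/2}$. Therefore

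$$\|h_i\|^2=\sum_{j,k}\sqrt{e_{jk}e_{kj}}\le\sum_{j,k}e_{jk}\le c_i\le\operatorname{tr}h_i.$$

For $0\le\theta\le1/2$ it follows that

$$\Big\|\sum_kx_k\mathcal L_{ik}^\sharp Z_k\Big\|^2\le x^Th_ix\le\theta+\|h_i-\theta I\|\le\theta+\sqrt{(1-2\theta)c_i+q\theta^2}.$$

Summing over $i$ and using the concavity of the square root gives

$$\|\mathcal L^\sharp Z\|^2\le p\theta+\sqrt{p\big((1-2\theta)q+pq\theta^2\big)}=p\theta+\sqrt{q\big(p-1+(1-p\theta)^2\big)}.$$

For $p=1$, take $\theta=1/2$. For $2\le p\le q$, take $\theta=(1-\xi)/p$ with $\xi=\sqrt{(p-1)/(q-1)}$. Then $p-1+\xi^2=q\xi^2$, and the bound equals $1+(q-1)\xi=\gamma(p,q)$. ■

**Remark 4.1.** In Kronecker form, (6) contains the inequality

$$\big\|[A_{ij}\otimes\overline{B_{ij}}]\big\|_2^2\le\gamma(p,q)\big\|[A_{ij}\otimes B_{ij}]\big\|_2^2.$$

For $p=1$ this says that positive semidefinite matrices $P_j,R_j$ satisfy

$$\Big\|\sum_{j=1}^qP_j\otimes R_j^T\Big\|_2\le\frac{1+\sqrt q}{2}\Big\|\sum_{j=1}^qP_j\otimes R_j\Big\|_2.$$

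The last part of the proof estimates an eigenvalue from a trace and a Frobenius norm. This device is classical, and the resulting constant has the same form as the König–Lewis–Lin bound for projection constants [10].

Let $\mathcal L^-$ be obtained from $\mathcal L$ by changing the signs of all terms in $Y_j^T$ and $Y_j^H$.

**Corollary 4.1.** *Every separated system satisfies*

$$\|Q\|_2^2\le\gamma(2p,2q)\|\mathcal L\|_2^2,\tag{7}$$

*and every system satisfies*

$$\|Q\|_2^2\le\gamma(4p,4q)\max\{\|\mathcal L\|_2^2,\|\mathcal L^-\|_2^2\}.\tag{8}$$

**Proof.** Suppose that $\mathcal L=\sum_{g\in\mathbb Z_2^\nu}\mathcal L_g$ divides the terms among simple systems. The block operator $[\mathcal L_{g+g'}]_{g,g'}$ is simple, with $2^\nu p$ equations and $2^\nu q$ unknowns. The orthogonal matrix $2^{-\nu/2}[(-1)^{g\cdot g'}]$ transforms it into

$$\bigoplus_{\chi\in\mathbb Z_2^\nu}\ \sum_g(-1)^{\chi\cdot g}\mathcal L_g.$$

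Its companion is transformed in the same way, and the summand $\chi=0$ is $\mathcal L^\sharp$. Theorem 4.1 gives

$$\|\mathcal L^\sharp\|_2^2\le\gamma(2^\nu p,2^\nu q)\max_\chi\Big\|\sum_g(-1)^{\chi\cdot g}\mathcal L_g\Big\|_2^2.$$

Changing the signs of all antilinear terms preserves the norm, since it produces $Y\mapsto-\mathrm i\mathcal L(\mathrm iY)$. For (7), take $\nu=1$ and split the terms into linear and antilinear ones. For (8), take $\nu=2$ and label the terms in $Y,\overline Y,Y^T,Y^H$ by $00,10,01,11$. Theorem 3.1 completes the proof. ■

Let $\kappa_1(p,q)$ and $\kappa_2(p,q)$ be the suprema of the loss over uniquely solvable simple and separated systems, respectively, with matrices of all sizes.

**Theorem 4.2.** *For all $p,q$,*

$$\tfrac14\sqrt{pq}\le\kappa_1(p,q)\le\gamma(p,q),\qquad \kappa_1(p,q)\le\kappa_2(p,q)\le1+\sqrt{(2p-1)(2q-1)}.$$

*Moreover:*

*(a) $\kappa_1(p,p)=p$ for every $p$.*

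*(b) $\kappa_2(p,p)=2p$ for even $p$, and this value is attained without transposes. For odd $p$, $2p-2\le\kappa_2(p,p)\le2p$.*

*(c) $\kappa_1(1,q)\sim\frac12\sqrt q$ as $q\to\infty$.*

**Proof.** The upper bounds follow from (5), (6) and (7). By Lemma 2.2, the examples for the lower bounds need not be injective. In particular, we may add equations and unknowns with zero coefficients. By Lemma 2.1 we may assume $p\le q$.

A scalar term $\alpha f(y)$ can always be factored so that its companion is $|\alpha|f^\sharp(z)$. Use the left and right coefficients $\sqrt\alpha,\sqrt\alpha$ when the sign in Definition 2.2 is positive, and $\mathrm i\sqrt\alpha,-\mathrm i\sqrt\alpha$ when it is negative. We use this factorization below.

(a) Take scalar unknowns and $\mathcal L(y)=\Phi y$, where $\Phi$ is the unitary Fourier matrix of order $p$. Every entry of $\mathcal L^\sharp$ is $p^{-1/2}$, so the loss is $p=\gamma(p,p)$.

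(b) Let $p$ be even, and put

$$\Psi_{jk}=\sqrt{2/p}\;e^{\pi\mathrm i(2j-1)k/p},\qquad1\le j\le p/2,\quad1\le k\le p.$$

The rows of $\Psi/\sqrt2$ and $\overline\Psi/\sqrt2$ together form a unitary matrix. Hence $\|\Psi x\|=\|x\|$ for real $x$, and

$$\mathcal L_0(y)=\begin{pmatrix}\Psi(y+\overline y)/2\\ \Psi(y-\overline y)/(2\mathrm i)\end{pmatrix}\tag{9}$$

is a real-linear isometry of $\mathbb C^p$. All coefficients of $y_k$ and $\overline{y_k}$ have modulus $(2p)^{-1/2}$. Every component of $\mathcal L_0^\sharp(z)$ is therefore $(2p)^{-1/2}\sum_k(z_k+\overline{z_k})$. The vector of ones gives $\|\mathcal L_0^\sharp\|_2^2\ge2p$. For odd $p\ge3$, use the example of order $p-1$.

It remains to prove (c) and the general lower bound. For an odd prime $d$, take the quadratic phase vectors familiar from mutually unbiased bases [11]:

$$u_{\alpha\beta}(x)=d^{-1/2}e^{2\pi\mathrm i(\alpha x^2+\beta x)/d},\qquad\alpha,\beta,x\in\mathbb Z_d.$$

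Let $\mathcal N(y)=\sum_{\alpha,\beta}u_{\alpha\beta}\,y_{\alpha\beta}\,u_{\alpha\beta}^T$, with $d^2$ scalar unknowns. The entry of $\mathcal N\mathcal N^*$ at $((x_1,x_2),(x_3,x_4))$ is $1$ if

$$x_1+x_2=x_3+x_4\quad\text{and}\quad x_1^2+x_2^2=x_3^2+x_4^2,$$

and is $0$ otherwise. These conditions say that the two pairs agree up to order, so $\|\mathcal N\|_2^2=2$. The companion sends the vector of ones to $\sum u_{\alpha\beta}u_{\alpha\beta}^H=dI_d$, so $\|\mathcal N^\sharp\|_2^2\ge d$.

Now consider the simple system $\Phi\otimes\mathcal N$, with the entries of $\Phi$ factored as in (a). It has $p$ equations and $pd^2$ unknowns, and it shows that $\kappa_1(p,q)\ge pd/2$ whenever $pd^2\le q$.

If $q\ge9p$, let $d$ be the largest prime not exceeding $\sqrt{q/p}$. Bertrand's postulate gives $2d>\sqrt{q/p}$, so $\kappa_1(p,q)\ge\sqrt{pq}/4$. If $q<9p$, part (a) gives $\kappa_1(p,q)\ge p>\sqrt{pq}/3$. Finally, for $p=1$ the prime number theorem gives $d\sim\sqrt q$, which proves (c). ■

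**Remark 4.2.** The companion depends on the coefficients and not only on the operator. For $|\zeta|=1$, replacing $(A,B)$ by $(\zeta A,\overline\zeta B)$ fixes $T$ and multiplies $T^\sharp$ by $\zeta^2$. The examples in (a) and (b) use this freedom. The loss in (c) cannot be removed by it, because in a single simple equation these phases can be absorbed into the unknowns.

In a system that is not separated, two terms of one block can cancel. The next lemma shows that this costs only one real dimension.

**Lemma 4.1.** *If $N(Y)=AYB+EY^TF$ satisfies $\|N\|_2\le1$, then $N^\sharp$ is within $2+3\sqrt2$, in operator norm, of a map of real rank at most one.*

**Proof.** Choose a unit vector $x$ with $\|Ax\|=\sigma_1(A)$, and an orthogonal projector $\Pi$ of corank at most one with $x^TF\Pi=0$. Then $N(xy^T)\Pi=Ax\,y^TB\Pi$. Maximizing over unit vectors $y$ gives

$$\sigma_1(A)\sigma_2(B)\le\sigma_1(A)\|B\Pi\|_2\le1.$$

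Transposing the input, the output, or both shows in the same way that $\sigma_2(A)\sigma_1(B)$, $\sigma_1(E)\sigma_2(F)$ and $\sigma_2(E)\sigma_1(F)$ are at most $1$.

Let $au^T$, $vb^T$, $a'v'^T$, $u'b'^T$ be the leading terms in singular value decompositions of $A,B,E,F$. Let $N_1$ be obtained from $N$ by substituting these four matrices. The singular values of a term are the products of those of its two coefficients. Hence

$$\|N-N_1\|_2\le2,\qquad\|N^\sharp-N_1^\sharp\|_2\le2.$$

The map $N_1(Y)=(u^TYv)ab^T+(u'^TYv')a'b'^T$ has complex rank at most two and operator norm at most $3$. Taking the Frobenius norm of its complex matrix gives

$$\|a\otimes b\otimes u\otimes v+a'\otimes b'\otimes u'\otimes v'\|\le3\sqrt2.$$

Conjugating corresponding factors of these two tensors changes neither their norms nor the modulus of their inner product. So there is a $\zeta$ with $|\zeta|=1$ and

$$\|a'\otimes\overline{b'}\otimes\overline{u'}\otimes v'-\zeta\,a\otimes\overline b\otimes\overline u\otimes v\|\le3\sqrt2.\tag{10}$$

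With $z=u^TZ\overline v$, we have

$$N_1^\sharp(Z)=z\,ab^H-\overline{\big(u'^TZ\overline{v'}\big)}\,a'b'^H.$$

By (10), this map is within $3\sqrt2$ of $Z\mapsto(z-\zeta\overline z)ab^H$. The numbers $z-\zeta\overline z$ lie on one real line, so the latter map has real rank at most one. ■

**Theorem 4.3.** *Let $p,q$ be arbitrary and allow all four terms in every block.*

*(a) Every system, with matrices of any sizes, satisfies $\sigma_{2pq+1}(Q)\le13\sqrt{pq}\,\|\mathcal L\|_2$.*

*(b) The ratio $\sigma_{2pq}(Q)/\|\mathcal L\|_2$ is unbounded over uniquely solvable systems. In particular, the loss is unbounded.*

*(c) For even $p=q$, some uniquely solvable system attains equality in (8).*

**Proof.** (a) By homogeneity, it suffices to show that $\|\mathcal L\|_2\le1$ implies $\sigma_{2pq+1}(Q)\le13\sqrt{pq}$. The linear and antilinear parts of a block are $\frac12\big(\mathcal L_{ij}(Y)\mp\mathrm i\mathcal L_{ij}(\mathrm iY)\big)$, so both are contractions.

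Lemma 4.1 applies directly to the linear part. The antilinear part is $N(\overline Y)$ with $N(Y)=C_{ij}YD_{ij}+G_{ij}Y^TH_{ij}$. Its companion is $-N^\sharp(\overline Z)$, so the lemma applies to it as well.

Each $\mathcal L_{ij}^\sharp$ is thus within $4+6\sqrt2<13$ of a map of real rank at most two. Consequently $\mathcal L^\sharp$ is within $13\sqrt{pq}$ of a map of real rank at most $2pq$. Now apply Theorem 3.1.

(b) Use matrices of order $2pq$. Assign two of the diagonal matrix units, $P_{ij}$ and $P'_{ij}$, to each block, using every unit once. Put

$$\mathcal L_{ij}(Y)=P_{ij}YP_{ij}-P'_{ij}\overline YP'_{ij}-P_{ij}Y^TP_{ij}+P'_{ij}Y^HP'_{ij},$$

with real coefficients. Then $\mathcal L=0$, whereas

$$\mathcal L^\sharp_{ij}(Z)=2P_{ij}(\operatorname{Re}Z)P_{ij}+2P'_{ij}(\operatorname{Re}Z)P'_{ij}.$$

Hence $\mathcal L^\sharp$ has the singular value $2$ with multiplicity $2pq$. Lemma 2.2 and Theorem 3.1 give the claim.

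(c) Write the blocks of (9) as $\alpha_{ij}y_j+\beta_{ij}\overline{y_j}$. Give $y_j,\overline{y_j},y_j^T,y_j^H$ the coefficients

$$\alpha_{ij}/\sqrt2,\qquad\beta_{ij}/\sqrt2,\qquad\mathrm i\alpha_{ij}/\sqrt2,\qquad\mathrm i\beta_{ij}/\sqrt2,$$

factored as in the proof of Theorem 4.2. Then $\mathcal L$ and $\mathcal L^-$ are the isometries $2^{-1/2}(1\pm\mathrm i)\mathcal L_0$. Each component of the companion has $4p$ terms with coefficient $(4p)^{-1/2}$. The vector of ones gives $\|Q\|_2^2\ge4p=\gamma(4p,4p)$. ■

We finish with the equality case for one equation. A set of $d^2$ equiangular lines in $\mathbb C^d$ is given by unit vectors with $|a_j^Ha_k|^2=1/(d+1)$ for $j\ne k$ [12]. The "if" direction below rests on the known fact that their tensor squares form a tight frame [12,13]. Pandey et al. [14] characterize such sets through decompositions of the symmetric projector into $d^2$ product terms. In the next theorem neither that projector nor the dimension is prescribed.

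**Theorem 4.4.** *Let $q\ge2$. There is a nonzero operator $\mathcal L(y)=\sum_{j=1}^qA_jy_jB_j$ with scalar unknowns and*

$$\|\mathcal L^\sharp\|_2^2=\tfrac12(1+\sqrt q)\|\mathcal L\|_2^2$$

*if and only if $d=\sqrt q$ is an integer and $\mathbb C^d$ contains $d^2$ equiangular lines. In that case $\kappa_1(1,d^2)=(d+1)/2$.*

**Proof.** After padding with zeros, write $A_j=\sqrt{w_j}\,a_j$ and $B_j=b_j^T$, where $w_j\ge0$ and $a_j,b_j$ are unit vectors in one space $\mathbb C^n$. The Gram matrices of $\mathcal L$ and $\mathcal L^\sharp$ are

$$\Omega_{jk}=\sqrt{w_jw_k}\,(a_j^Ha_k)(b_j^Hb_k),\qquad\Omega^\sharp_{jk}=\sqrt{w_jw_k}\,(a_j^Ha_k)\overline{(b_j^Hb_k)}.$$

Suppose first that the lines exist, and take $b_j=a_j$ and $w_j=1$. Then $\Omega^\sharp$ is nonnegative with row sums $d$, so $\|\Omega^\sharp\|_2=d$. Also

$$\operatorname{tr}\Omega=d^2,\qquad\|\Omega\|^2=\frac{2d^3}{d+1},\qquad\operatorname{rank}\Omega\le\frac{d(d+1)}2.$$

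Equality therefore holds in $(\operatorname{tr}\Omega)^2\le\operatorname{rank}\Omega\cdot\|\Omega\|^2$, and all nonzero eigenvalues of $\Omega$ equal $2d/(d+1)$. The ratio is $(d+1)/2$. Lemma 2.2 and Theorem 4.1 give the value of $\kappa_1$.

Conversely, assume $\|\Omega\|_2=1$ and $\|\Omega^\sharp\|_2=\lambda:=(d+1)/2$. The two matrices have the same diagonal and entries of equal modulus, so

$$\|\Omega^\sharp-\tfrac12I\|=\|\Omega-\tfrac12I\|\le d/2.$$

Since $d/2$ is an eigenvalue of $\Omega^\sharp-\frac12I$, there is a unit vector $x$ with

$$\Omega^\sharp=\tfrac12I+\tfrac d2xx^H.\tag{11}$$

In particular, $w_j>0$ and $\sum_jw_j=d\lambda$.

The matrix $\Lambda=\lambda^{-1/2}\mathcal L^\sharp(x)$ has norm one. Applying one unitary matrix to all the $b_j$, we may assume that $\Lambda$ is positive semidefinite. Put $t_j=|a_j^H\Lambda b_j|$. From $\Omega^\sharp x=\lambda x$ we get $w_jt_j^2=\lambda|x_j|^2$. Hence

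$$m:=\sum_jw_j\|\Lambda a_j\|^2\|\Lambda b_j\|^2\ge\sum_jw_jt_j^4\ge\frac{\lambda^2}{\sum_jw_j}=\frac{d+1}{2d}.\tag{12}$$

For the reverse inequality we use the rearrangement of Kronecker products from [15]. Put

$$\Sigma=\sum_jw_j\,a_ja_j^H\otimes b_jb_j^H,\qquad R=\sum_jw_j\operatorname{vec}(a_ja_j^H\Lambda)\operatorname{vec}(\Lambda b_jb_j^H)^H.$$

The matrix $\Sigma$ has the same nonzero eigenvalues as $\Omega$, so $\Sigma^2\le\Sigma$. The entries of $R$ are a rearrangement of those of $\Sigma(\Lambda\otimes\Lambda)$. Thus

$$\|R\|^2=\operatorname{tr}\big(\Sigma^2(\Lambda^2\otimes\Lambda^2)\big)\le m=\operatorname{vec}(\Lambda)^HR\operatorname{vec}(\Lambda)\le s:=\|R\|_2.$$

Moreover, $\operatorname{rank}R\le q$ and $\operatorname{tr}R=\sum_jw_jt_j^2=\lambda$. Bounding the trace by the sum of the singular values yields

$$\lambda\le s+\sqrt{(q-1)(s-s^2)}.$$

On $[0,1]$ the right side has maximum $\lambda$, attained only at $s=(d+1)/(2d)$. Since $m\le s$, equality holds throughout (12).

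It follows that $\|\Lambda a_j\|=\|\Lambda b_j\|=t_j=d^{-1/2}$ for all $j$. By the equality case of the Cauchy–Schwarz inequality, there are $\zeta_j$ of modulus one with

$$\Lambda b_j=d^{-1/2}\zeta_ja_j,\qquad\Lambda a_j=d^{-1/2}\overline{\zeta_j}\,b_j.$$

So $\Lambda^2a_j=a_j/d$. As $\Lambda$ is positive semidefinite, $\Lambda a_j=d^{-1/2}a_j$, and $b_j$ is parallel to $a_j$.

Let $n_0$ be the dimension of the span of the $a_j$. From $\|\Lambda\|=1$ we get $n_0\le d$. By (11), the matrices $a_ja_j^H$ are linearly independent, so $d^2\le n_0^2$. Thus $d=n_0$ is an integer.

Finally, the relations $w_j/d=\lambda|x_j|^2$ and $w_j=\frac12+\frac d2|x_j|^2$ give $|x_j|=1/d$ and $w_j=(d+1)/(2d)$. The off-diagonal entries of (11) then give $|a_j^Ha_k|^2=1/(d+1)$. ■

## 5. Examples

All values in this section are exact. In the first two examples $\omega_j=1/2$, so the normalization multiplies the left coefficients by $1/4$.

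**Example 5.1.** Consider square unknowns with

$$Y_1+\mathrm iY_1^T=M_1,\qquad2Y_2=M_2,$$

where the right coefficients are identity matrices. The singular values of $\mathcal L$ are $\sqrt2/4$ and $1/2$. Those of $\mathcal L^\sharp$ are $0$ and $1/2$.

The parameter given as optimal in [7, (65)] is $2/(\sigma_{\min}^2(Q)+\sigma_{\max}^2(Q))=8$. With this value, the error in $Y_2$ is multiplied by $-1$ at every step and never decreases. The true optimum is $\mu=16/3$, with convergence factor $1/3$.

**Example 5.2.** Let $P=e_1e_1^T$ and $t>0$, and consider the equation with real coefficients

$$Y-tP\overline YP+tPY^HP=M_1.$$

Here $\mathcal L=I/4$, so $\mu_*=32$, and $\mu=16$ solves the equation in one step. The companion is $\frac14\big(Z+2tP(\operatorname{Re}Z)P\big)$, so $\mu_Q=32/(1+2t)^2$. Every step size $0<\mu<\mu_Q$ has convergence factor greater than $1-2/(1+2t)^2$.

**Example 5.3.** The first test problem of [7] is simple with $p=q=4$, and the second is separated with $p=q=2$. By Theorem 4.2, the loss in each is at most $4$, for all relaxation factors.

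## 6. Concluding remarks

The real representation matrix of (1) contains a companion system that the RGI iteration never sees. For separated systems, it shrinks the step-size bound by a factor of worst-case order $\sqrt{pq}$, independently of the matrix sizes. For general systems it can do so without limit, through at most $2pq$ singular values. The exact convergence range is recovered by restricting $Q$ to the matrices of the form $Y^\nabla$.

We have not determined $\kappa_2(p,p)$ exactly for odd $p$, nor the exact constants for most $p\ne q$. We also do not know whether the factor $\sqrt{pq}$ in Theorem 4.3(a) can be lowered to order $(pq)^{1/4}$.
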